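# Auditing algorithmic filtering when the platform moves the baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to regulate a social media platform is to test whether its filtered feed matches a *natural feed* reflecting the user's expressed preferences. Those preferences depend on what the user was shown, so the platform can move the baseline against which it is judged. We ask how much data a regulator needs to stop a platform that does this arbitrarily slowly. We use the feedback model of Cen and Shah, with $k$ content items and $T$ rounds. If the platform cannot see the regulator's samples, the answer is $k^{2/3}$ samples per round, up to a factor $\log T$. Above this threshold, an audit based on the most recent sightings of each item catches every substantial manipulation. Below it, the platform can permanently remove most of the catalog without being caught by any audit, even one that knows the user's taste and watches forever. If the platform can see the samples, the threshold rises to $\Theta(k\log T)$.

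## 1 Introduction

A regulator who does not want to rule on individual posts can instead compare two feeds: the one a platform shows, and the one it would show if it simply followed the user's wishes. Cen and Shah [1] call these the *filtered* and *natural* feeds, and they formulate regulation as a test that the two have the same distribution in every round.

To study long-run rewards, they also propose a model in which tomorrow's natural feed is a geometric mixture of today's filtered feed and a distribution reflecting the user's true preferences [1, Eq. (7)]. They use it to argue that a compliant platform can converge to those preferences.

**The moving baseline.** The same feedback can be used to lead the user away. Each small deviation is partly absorbed into the natural feed, which makes room for the next one. The two feeds can stay nearly identical while both travel a long distance. The regulator cannot object to the travel itself, because users of honest platforms also change their minds.

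This raises three questions. (a) Can an audit stop such drift, however slow it is? (b) How many samples per round does it need? (c) What happens to the feed when it has fewer?

**Contributions.** We answer all three.

1. We give an audit whose only parameter is its false positive rate. With $O(k^{2/3}\log(kT))$ private samples per round, it flags the platform no later than the round in which the feed first moves a fixed distance from the user's taste (Theorem 1). Tests on a fixed window of rounds, the form taken by earlier audits, need $\Omega(k)$ samples per round (Proposition 2).
2. The exponent $2/3$ is optimal, even for a known uniform taste (Theorem 3). The evading platform briefly *promotes* each item before deleting it, which cancels the leading statistical trace of the deletion.
3. A platform that sees the samples can evade every audit given enough time. For long horizons $T$, the sample size needed to stop it is $\Theta(k\log T)$ (Theorems 1 and 4).

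The bounds hold for each individual taste, with $k$ replaced by an effective number of items. Related work and proofs are in the Appendix.

## 2 Problem statement

Let $\mathcal Z$ be a catalog of $k$ items. The user's *taste* is a distribution $R$ with full support on $\mathcal Z$. It plays the role of the oracle feed in [1] and, as in the long-run analysis there, it is fixed. In round $t$, the platform chooses any filtered distribution $F_t$. The natural distribution evolves by

$$N_1=R,\qquad N_{t+1}(z)=\frac{R(z)^{\lambda}F_t(z)^{\rho}}{\sum_{z'} R(z')^{\lambda}F_t(z')^{\rho}},\tag{1}$$

where $\lambda\in(0,1)$ is fixed and $\rho=1-\lambda$. In each round, the regulator receives $m$ independent draws from $F_t$ and $m$ independent draws from $N_t$.

The platform may randomize. It is **blind** if it chooses the whole sequence $(F_t)$ without seeing the regulator's draws, as when the regulator samples privately. It is **informed** if $F_t$ may depend on the draws of earlier rounds.

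**Regulator's objective.** An *audit* is a possibly randomized rule that decides after each round, from all data so far, whether to flag the platform. It must tolerate honest platforms whatever their users do. We therefore use the null hypothesis of [1]: the two feeds agree in every round, but may vary over time.

**Definition 1.** An audit has *level* $\epsilon$ if, for every sequence of distributions $(P_t)$, it ever flags with probability at most $\epsilon$ when $F_t=N_t=P_t$ for all $t$. We call such a sequence *honest*.

**Definition 2.** Let $\tau_\eta$ be the first round with $d_{\rm TV}(F_t,R)\ge\eta$. A level-$\epsilon$ audit is *$(\eta,T)$-protective* against a class of strategies if, under (1), every strategy in the class satisfies
$$\mathbb P(\tau_\eta\le T\text{ and there is no flag by round }\tau_\eta)\le\epsilon .$$

**Example.** Let $R$ be uniform, and suppose the platform stops showing one item. The feeds differ by $1/k$ for a single round. The item then leaves the natural feed, and the feeds agree again. Repeating this at long intervals removes half the catalog, although the feeds never differ by more than $2/k$ and almost always coincide.

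**Definition 3.** For $\eta\in(0,1)$, the *effective size* $K_\eta$ of $R$ is the least $K$ such that the items with $R(z)<1/K$ have total mass at most $\eta$.

The items with $R(z)\le 1/K_\eta$ have total mass greater than $\eta$, so $K_\eta\le k/\eta$. For uniform $R$, $K_\eta=k$.

**Our approach.** A test that sums evidence over all rounds accumulates noise while the platform waits. However, an item that was suppressed long ago has not been seen since, so its last sightings point to the moment of suppression. We gather evidence there, at a different time for each item.

## 3 Regulatory framework

This section describes the audit and states its guarantee.

### 3.1 Regulatory procedure

Let $\Lambda_t=\log(4mt^3/\epsilon)$ and $\mathcal H=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$.

> **Algorithm 1: last-sighting audit.** In each round $t$:
>
> **Record.** Draw $M_t\sim{\rm Poisson}(m/2)$ and repeat the following $\min(M_t,m)$ times. Toss a fair sign. Take the next unused natural draw if it is $+1$, and the next unused filtered draw if it is $-1$. Store the item, the round, the sign and an independent uniform tag $U\in[0,1)$. Call this record a *sighting*. Sightings are ordered as they are produced.
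>
> **Test 1.** For each item $z$ and each $u\le t$, let $I$ be the set of sightings of $z$ in rounds $u,\dots,t$. Flag if their signs sum to more than $\sqrt{2|I|\Lambda_t}$.
>
> **Test 2.** For each $h\in\mathcal H$, group all sightings so far into *cells* according to the pair (item, $\lfloor hU\rfloor$). A cell is *paired* if its two latest sightings are from the same round. Its *score* is then the product of their signs. Let $v_h$ be the number of paired cells and $a_h$ their total score. Flag if $a_h>\sqrt{2v_h\Lambda_t}$.

The audit does not use $R$, $k$, $\lambda$, $\eta$ or $T$.

### 3.2 Statistical guarantees

**Theorem 1.** Algorithm 1 has level $\epsilon$. For every $\lambda\in(0,1)$ and $\eta\in(0,1/2]$, there is a constant $C$ such that, for all $R$, $T$ and $\epsilon\in(0,1)$, the algorithm is $(\eta,T)$-protective

(a) against all blind strategies, if $m\ge C\,K_{\eta/2}^{2/3}\,\Lambda_T$;

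(b) against all informed strategies, if $m\ge C\,K_{\eta/2}\,\Lambda_T$.

Detecting a constant gap between two arbitrary distributions on $k$ items takes $\Theta(k^{2/3})$ samples [5, 6]. Part (a) shows that nearly the same number per round suffices when the gap is divided into arbitrarily small steps.

The two tests cover the platform's two options. If it holds an item down while the item keeps appearing, the user's taste keeps pulling the natural feed above the filtered feed, and Test 1 notices. Otherwise, the round in which the item was pushed down lies close to its last sightings, and Test 2 notices.

## 4 Limits of regulation

In this section, we show that:

- tests on a fixed window need a sample size linear in the number of items;
- no audit improves on the exponent $2/3$;
- no audit stops an informed platform indefinitely.

Call a nonempty set $A\subseteq\mathcal Z$ *$\kappa$-dominant* if $R(z)\le R(A)/\kappa$ for every $z\notin A$. For uniform $R$, every nonempty $A$ is $|A|$-dominant.

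A strategy *confines the user to $A$ by round $T$* if $F_t=R(\cdot\mid A)$ for all $t\ge T$. By (1), the two feeds then agree in every later round. A strategy is *$\delta$-covert* if, for every $\epsilon$, every level-$\epsilon$ audit ever flags it with probability at most $\epsilon+\delta$. This includes audits designed with knowledge of $R$, $\lambda$ and the strategy.

### 4.1 Blind platforms

**Proposition 2.** Let $A$ be $\kappa$-dominant and let $w\ge1$ be an integer. Some deterministic strategy confines the user to $A$ by round $kw$ and has the following property. The data from any $w$ consecutive rounds are within total variation $m/\kappa$ of the data from an honest sequence.

Thus each run of a windowed test is nearly powerless when $m\ll\kappa$. The next result allows the audit unlimited memory.

**Theorem 3.** For every $\lambda$, there are $c,C>0$ with the following property. Let $\delta\in(0,1)$, let $A$ be $\kappa$-dominant, and suppose that
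$$m\le c\,(\delta\kappa)^{2/3}.$$
Then a blind $\delta$-covert strategy confines the user to $A$ by round $Ck^2\delta^{-2}\log(4k/\delta)$.

Plain deletion leaves a trace. The item survives one round longer in the natural feed, so its last sighting is more often natural than filtered. Our strategy waits a random time, promotes the item for one round, and then deletes it. The promotion is chosen so that the item's total exposure is the same in both feeds. An item of relative mass $r$ then leaks information of order only $(mr)^3$. For $k$ items of mass about $1/k$, the total is of order $m^3/k^2$.

### 4.2 Informed platforms

**Theorem 4.** Let $\delta\in(0,1)$ and let $A$ be $\kappa$-dominant for some $\kappa>0$. For every $m$ and $\lambda$, an informed $\delta$-covert strategy confines the user to $A$ by a random round with expectation at most $4k^2\delta^{-2}e^{4m/\kappa}$.

This platform attempts a deletion and checks whether the regulator's sample caught it. If so, it restores the item and tries again much later. Successful attempts leave no evidence, and failed attempts resemble ordinary fluctuations.

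In all three constructions, the honest sequences used for comparison are those of a user who loses interest in items one at a time.

### 4.3 The thresholds

**Corollary 5.** For every $\lambda$, there are $c,C>0$ with the following property. Let $\epsilon\le1/4$, $\eta\le1/2$, $K_\eta\ge4$ and $T\ge(Ck)^3$. Every $(\eta,T)$-protective audit needs $m\ge cK_\eta^{2/3}$ against blind strategies, and $m\ge cK_\eta\log T$ against informed strategies.

For uniform $R$, fixed $\lambda,\eta,\epsilon$, and $T\ge (Ck)^3$, this gives the following sample sizes per round.

| Platform | Necessary | Sufficient (Algorithm 1) |
|---|---|---|
| Blind | $\Omega(k^{2/3})$ | $O(k^{2/3}\log T)$ |
| Informed | $\Omega(k\log T)$ | $O(k\log T)$ |

## 5 The cost of regulation

Suppose that round $t$ earns the platform $\sum_zF_t(z)\,{\rm Rew}(z)$, where ${\rm Rew}:\mathcal Z\to[0,1]$.

**Corollary 6.** Let $R$ be uniform, let $\delta\in(0,1)$, and put $j=\lceil Cm^{3/2}/\delta\rceil$ for a suitable $C=C(\lambda)$.

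(a) If $j\le k$, a blind $\delta$-covert platform can confine the user to its $j$ most profitable items.

(b) An informed $\delta$-covert platform can confine the user to its single most profitable item.

(c) Suppose Algorithm 1 is run under condition (a) or (b) of Theorem 1, against a platform of the corresponding type. With probability at least $1-\epsilon$, every round up to $T$ that precedes the first flag earns at most $\eta$ more than the feed $R$ would.

In (a), the number of surviving items does not depend on the size of the catalog. If $j$ items tie for the highest reward, the long-run cost of regulation is zero.

Cen and Shah [1] find that, for given natural feeds, a platform can lower the cost of regulation by adding diversity. When the natural feed responds to filtering, the platform has a second way to lower the cost, which is to remove content.

## 6 Conclusion

A baseline that the platform can move is still enforceable, provided that the audit samples enough in each round and remembers old sightings. Keeping the samples private lowers the required size from about $k$ to about $k^{2/3}$. Watching for longer does not compensate for sampling too little.

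Our blind bounds differ by a logarithmic factor and, for general tastes, by $K_{\eta/2}$ versus $K_\eta$. We have not optimized the dependence on $\lambda$ or $\eta$. The false positive guarantee allows any honest sequence, but the detection guarantee assumes a fixed taste.

## Broader impact

The evasion strategies are stated for a stylized model in which an item that is not shown leaves the natural feed. Their purpose is to identify what an audit needs. They also show that users with broad tastes, meaning large $K_\eta$, require the most data to protect.

## References

[1] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *Machine Learning for Economic Policy Workshop at NeurIPS*, 2020.

[2] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *NeurIPS*, 2021. arXiv:2006.09647.

[3] S. H. Cen, A. Mądry, and D. Shah. A user-driven framework for regulating and auditing social media. arXiv:2304.10525.

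[4] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. arXiv:2209.05550.

[5] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

[6] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[7] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

[8] O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir. Sequential algorithms for testing identity and closeness of distributions. arXiv:2205.06069.

[9] I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

[10] A. Wald and J. Wolfowitz. On a test whether two samples are from the same population. *Annals of Mathematical Statistics*, 1940.

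[11] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[12] B. A. Bash, D. Goeckel, and D. Towsley. Covert communication gains from adversary's ignorance of transmission time. arXiv:1403.1013.

[13] B. I. P. Rubinstein et al. ANTIDOTE: Understanding and defending against poisoning of anomaly detectors. *IMC*, 2009.

[14] M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. *JMLR*, 2012.

[15] S. Dean and J. Morgenstern. Preference dynamics under personalized recommendations. *EC*, 2022.

[16] M. Carroll, A. Dragan, S. Russell, and D. Hadfield-Menell. Estimating and penalizing induced preference shifts in recommender systems. *ICML*, 2022.

[17] F. A. D. Burnat and B. I. Davidson. A benchmark for strategic auditee gaming under continuous compliance monitoring. arXiv:2605.06340.

# Appendix

## A Related work

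**Audits of filtering.** The two feeds, the null hypothesis and the dynamics (1) come from [1]. Later work audits counterfactual pairs of inputs [2], user-driven baselines [3], and batches of Markovian feeds [4]. Those guarantees concern a discrepancy that is present in the feeds or batch under examination. Burnat and Davidson [17] simulate strategic behavior under repeated audits and illustrate the value of a private audit schedule. We know of no earlier sample complexity bound for auditing a platform that moves its own baseline.

**Distribution testing.** The exponent $2/3$ is familiar from closeness testing [5, 6], but neither of our bounds follows from that theory. For nearly uniform distributions, closeness testing takes only $O(\sqrt k)$ samples, whereas Theorem 3 applies to a known uniform taste. In the other direction, the sequential testers of [8] assume fixed distributions, and the tester of [7] needs a gap between time averages. Here that gap can be arbitrarily small.

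**Borrowed techniques.** Multiplying the labels of adjacent samples goes back to the runs test [10] and underlies the tester of Diakonikolas, Kane and Nikishkin [9]. Their lower bound also balances masses so that low-order patterns cancel. Splitting items into cells follows [11]. Hiding an action at a secret time, with a gain logarithmic in the horizon, is an idea from covert communication [12].

**Moving baselines.** Slow poisoning of an adaptive anomaly detector is known as a boiling-frog attack [13]; see also [14]. Preference shifts caused by recommenders are studied in [15, 16].

## B Proofs for Section 3

### B.1 Preliminaries

We use Hoeffding's and Bernstein's inequalities. We also use the Chernoff bound $\mathbb P(X\ge2\mathbb EX)\le e^{-\mathbb EX/3}$, valid when $X$ is Poisson or a sum of independent Bernoulli variables.

**Level.** Under an honest sequence, the signs are independent fair coins, independent of the items, rounds and tags of the sightings. Condition on everything except the signs. Each comparison in round $t$ then flags with probability at most $e^{-\Lambda_t}$, by Hoeffding's inequality.

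A nonempty set $I$ in Test 1 is determined by its first sighting, so there are at most $mt$ such sets. Also $|\mathcal H|\le m$. The probability of ever flagging is therefore at most
$$\sum_{t\ge1}2mt\cdot\frac{\epsilon}{4mt^3}<\epsilon .$$

**Notation for the detection proofs.** Write $K=K_{\eta/2}$, $\Lambda=\Lambda_T$ and $\tau=\tau_\eta$. Set
$$\theta=1-\eta/4,\qquad \gamma=(1-\theta^\lambda)/2,\qquad S_0=17\Lambda/\gamma^2 .$$
We take $C$ large enough that $m\ge S_0$.

Supply extra draws, unseen by the platform, so that the algorithm can use all $M_t$ sightings. This changes its behavior by round $T$ with probability at most $Te^{-m/6}\le Te^{-\Lambda}\le\epsilon/4$. It suffices to show that this uncapped algorithm fails with probability at most $2e^{-\Lambda}\le\epsilon/2$.

For an item $z$, usually omitted from the notation, put
$$\mu=\tfrac m4R(z),\qquad f_t=\tfrac m4F_t(z),\qquad n_t=\tfrac m4N_t(z),\qquad s_t=f_t+n_t,\qquad b_t=\frac{n_t-f_t}{s_t}.$$
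Set $f_0=\mu$, and set $b_t=0$ if $s_t=0$. Note that $s_t\le m/2$.

Given $F_t$ and $N_t$, each of the item's $h$ cells receives ${\rm Poisson}(s_t/h)$ sightings in round $t$. Their signs are independent with mean $b_t$. For fixed $h$, different cells are independent.

The denominator in (1) is at most $1$ by Hölder's inequality. It is at least $\sum_z\min(R(z),F_t(z))=1-d_{\rm TV}(F_t,R)$. Hence
$$n_t\ge\mu^\lambda f_{t-1}^\rho\quad\text{for all }t\ge1,\qquad\qquad n_t\le2\mu^\lambda f_{t-1}^\rho\quad\text{for }1\le t\le\tau.\tag{2}$$

When $\tau<\infty$, let
$$D=\{z:\ R(z)\ge1/K,\ F_\tau(z)\le\theta R(z)\}.$$
We have $\sum_z(R(z)-F_\tau(z))_+\ge\eta$. Items with $R(z)<1/K$ contribute at most $\eta/2$ to this sum. Items with $F_\tau(z)>\theta R(z)$ contribute at most $\eta/4$. Thus $R(D)\ge\eta/4$, and
$$\sum_{z\in D}\mu(z)^2\ge\frac{\eta m^2}{64K}.\tag{3}$$

### B.2 Suppressed items

**Lemma 7.** Suppose $f_t\le\theta\mu$. Let $u\ge1$ be the least index such that $f_i\le\theta\mu$ for all $u\le i\le t$. Then
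$$s_u\ge\mu/2,\qquad b_u\ge\gamma,\qquad \sum_{i=u}^t(n_i-f_i)\ge\gamma\sum_{i=u}^ts_i .$$

*Proof.* Since $f_{u-1}>\theta\mu$, (2) gives $n_u\ge\theta^\rho\mu\ge\mu/2$. Both $f_u$ and $f_t$ are then at most $\theta\mu\le\theta^\lambda n_u$. For $u\le i<t$, (2) gives
$$f_i\le(\theta\mu)^\lambda f_i^\rho\le\theta^\lambda n_{i+1}.$$
Adding these inequalities to the one for $f_t$ yields $\sum_{i=u}^t f_i\le\theta^\lambda\sum_{i=u}^t n_i$. Finally, $f\le\theta^\lambda n$ implies $n-f\ge\gamma(n+f)$. Apply this to round $u$ and to the sums. □

**Lemma 8.** Suppose the numbers $X_+$ and $X_-$ of positive and negative sightings in a set $I$ of Test 1, in a round $t\le T$, are independent Poisson variables. Suppose their means have sum $S\ge S_0$ and difference at least $\gamma S$. Then Test 1 flags with probability at least $1-2e^{-\Lambda}$.

*Proof.* For $0\le x\le1$, we have $\mathbb Ee^{-x(X_+-X_-)}\le e^{-x\gamma S+x^2S}$. Taking $x=\gamma/4$ gives
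$$\mathbb P(X_+-X_-\le\gamma S/2)\le e^{-\gamma^2S/16}\le e^{-\Lambda}.$$
Also $\mathbb P(|I|\ge2S)\le e^{-S/3}\le e^{-\Lambda}$. Outside these two events, the signs sum to more than $\gamma S/2>\sqrt{4S\Lambda}\ge\sqrt{2|I|\Lambda_t}$. □

### B.3 The noise in Test 2

Fix a deterministic sequence $(F_t)$ with $\tau\le T$, and consider Test 2 in round $\tau$. Let $q(x)=\mathbb P({\rm Poisson}(x)\ge2)$. We use the elementary bounds
$$q(x)\le\min\{x^2/2,\ 1-e^{-x},\ x(1-e^{-x})\},\qquad q(x)\ge\frac{x^2}{2e}\quad\text{for }x\le1.$$
For a given item, let $W_t^h=\exp(-\sum_{i=t+1}^{\tau}s_i/h)$. This is the probability that a given cell of the item has no sighting in rounds $t+1,\dots,\tau$. It satisfies
$$W_t^h(1-e^{-s_t/h})=W_t^h-W_{t-1}^h.\tag{4}$$

A cell is paired exactly when the last round in which it was sighted contains at least two of its sightings. The item's expected contributions to $v_h$ and $a_h$ are therefore
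$$\bar v_h(z)=h\sum_{t=1}^{\tau}W_t^h\,q(s_t/h),\qquad \bar a_h(z)=h\sum_{t=1}^{\tau}W_t^h\,q(s_t/h)\,b_t^2.\tag{5}$$

Every term of $\bar a_h(z)$ is nonnegative, so the platform cannot cancel the signal. It could try to hide the signal by creating many paired cells. The next lemma shows that doing so creates signal at some scale.

**Lemma 9.** Let $a^*=\max_{g\in\mathcal H}\mathbb Ea_g$. For every $h\in\mathcal H$,
$$\mathbb Ev_h\le16^{1/\lambda}m/4+480\,a^* .$$

*Proof.* Fix an item. Call a round $t\le\tau$ *high* if $s_t>16^{1/\lambda}\mu$. By $q(x)\le x(1-e^{-x})$ and (4), the rounds that are not high contribute at most $16^{1/\lambda}\mu$ to $\bar v_h(z)$.

Suppose $t$ is high and $|b_t|<1/2$. Then $n_t>s_t/4$, so (2) gives
$$f_{t-1}^\rho\ge\frac{s_t}{8\mu^\lambda}=\frac{(s_t/\mu)^\lambda}{8}\,s_t^\rho>2s_t^\rho .$$
Since $f_0=\mu$, this forces $t\ge2$ and $s_{t-1}>2s_t$. In particular, $t-1$ is high.

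Consequently, the high rounds split into disjoint intervals $[u,j]$ such that $|b_u|\ge1/2$ and $s_t\le2^{u-t}s_u$ for $u\le t\le j$.

Fix one such interval and put $x=\min(1,s_u/h)$. By (4), it contributes at most $hW_j^h$ to $\bar v_h(z)$. By the quadratic bound on $q$ and the geometric decay of $s_t$, it also contributes at most $hW_j^h(s_u/h)^2$. Its contribution is thus at most $hW_j^hx^2$.

Let $g$ be the least power of two with $g\ge\max(h,s_u)$. Then $g\in\mathcal H$ and $x/2\le s_u/g\le1$. Since $\sum_{u<t\le j}s_t\le s_u\le g$, we have $W_u^g\ge W_j^g/e\ge W_j^h/e$. The term of round $u$ in $\bar a_g(z)$ is therefore at least
$$g\cdot\frac{W_j^h}{e}\cdot\frac{x^2}{8e}\cdot\frac14\ \ge\ \frac{g\,W_j^hx^2}{240}.$$

Different intervals have different first rounds, so no term is used twice. Hence
$$\bar v_h(z)\le16^{1/\lambda}\mu+240\sum_{g\in\mathcal H,\ g\ge h}\frac hg\,\bar a_g(z).$$
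Sum over $z$, and use $\sum_z\mu(z)=m/4$ and $\sum_{g\ge h}h/g\le2$. □

### B.4 Theorem 1

*Proof.* The level was established in B.1.

**(a)** Since the platform is blind, we may condition on $(F_t)$. Assume $\tau\le T$. For each $z\in D$, apply Lemma 7 with $t=\tau$ to obtain a round $u=u(z)$, and put $S(z)=\sum_{i=u}^\tau s_i$.

If some $z\in D$ has $S(z)\ge S_0$, Lemmas 7 and 8 finish the proof.

Otherwise, let $h_0$ be the least power of two with $h_0\ge S_0$. It lies in $\mathcal H$ because $m\ge S_0$. For every $z\in D$, we have $W_u^{h_0}\ge1/e$ and $s_u\le h_0$. Keeping only round $u$ in (5) gives
$$\bar a_{h_0}(z)\ge\frac{\gamma^2s_u^2}{2e^2h_0}\ge\frac{\gamma^2\mu(z)^2}{16e^2S_0}.$$
By (3) and the hypothesis $m\ge CK^{2/3}\Lambda$, there is $c_1=c_1(\lambda,\eta)>0$ such that
$$a^*\ge c_1\frac{m^2}{K\Lambda}\ge c_1C^{3/2}\sqrt{m\Lambda}\ge c_1C^{3/2}\Lambda .$$

Choose $h$ with $\mathbb Ea_h=a^*$, and put $v^*=\mathbb Ev_h$. For large $C$, the last display and Lemma 9 give
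$$(a^*)^2\ge100\,\Lambda v^* .$$
Since $v^*\ge a^*$ by (5), it follows that $v^*\ge100\Lambda$.

Give unpaired cells the score $0$. The scores are independent, lie in $\{-1,0,1\}$, and have total variance at most $v^*$. Bernstein's inequality and the Chernoff bound give
$$\mathbb P(a_h\le a^*/2)\le\exp\Big(-\frac{(a^*)^2/8}{v^*+a^*/3}\Big)\le e^{-\Lambda},\qquad \mathbb P(v_h\ge2v^*)\le e^{-\Lambda}.$$
Outside these events,
$$a_h>a^*/2\ge5\sqrt{\Lambda v^*}>\sqrt{2v_h\Lambda_\tau},$$
so Test 2 flags in round $\tau$.

**(b)** Let $t$ be the first round in which some item with $R(z)\ge1/K$ has $F_t(z)\le\theta R(z)$, and fix such an item by a deterministic rule. If $\tau\le T$, then $D$ is nonempty, so $t\le\tau$.

Lemma 7 applies with $u=t$. It gives $b_t\ge\gamma$ and $s_t\ge m/(8K)\ge S_0$ for large $C$. The round and the item are determined before that round's draws are made. On the event $t\le T$, apply Lemma 8 conditionally on this information, with $I$ the sightings of $z$ in round $t$. □

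## C Proofs for Section 4

### C.1 Preliminaries

List the items outside $A$ as $z_1,\dots,z_d$. Put $B_i=\mathcal Z\setminus\{z_1,\dots,z_{i-1}\}$ and $r_i=R(z_i)/R(B_i)$. Dominance gives $r_i\le1/(1+\kappa)$. Since $R(z_i)=R(B_i)-R(B_{i+1})$, it also gives
$$\sum_ir_i^3\le\frac{R(A)^2}{\kappa^2}\sum_i\frac{R(z_i)}{R(B_i)^3}\le\frac{R(A)^2}{\kappa^2}\int_{R(A)}^1\frac{dx}{x^3}\le\frac1{2\kappa^2}.\tag{6}$$

While removing $z=z_i$, with $r=r_i$, the platform uses only the distributions
$$P^x=x\,\mathbf 1_z+(1-x)R(\cdot\mid B_{i+1}),\qquad 0\le x\le1,$$
where $\mathbf 1_z$ is the point mass at $z$. Note that $P^r=R(\cdot\mid B_i)$ and $P^0=R(\cdot\mid B_{i+1})$. By (1), $F_t=P^x$ implies $N_{t+1}=P^{\varphi(x)}$, where
$$\varphi(x)=\frac{r^\lambda x^\rho}{r^\lambda x^\rho+(1-r)^\lambda(1-x)^\rho}.$$
In particular, $\varphi(r)=r$ and $\varphi(0)=0$.

When $(F_t,N_t)=(P^x,P^y)$, the filtered and natural counts of $z$ have law
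$$Q_{x,y}={\rm Bin}(m,x)\otimes{\rm Bin}(m,y).$$
Given these counts, the law of the round's data does not depend on $x$ or $y$.

We use ${\rm KL}\le\chi^2$, additivity of KL over products, and Pinsker's inequality $d_{\rm TV}\le\sqrt{{\rm KL}/2}$.

### C.2 Proposition 2

*Proof.* Switch from $R(\cdot\mid B_i)$ to $R(\cdot\mid B_{i+1})$ in round $iw$. In that round, $d_{\rm TV}(F_t,N_t)=r_i\le1/\kappa$. In all other rounds, the feeds agree. A window contains at most one switch. Its law therefore differs from that of the honest sequence $P_t=F_t$ in at most $m$ independent draws, each by at most $1/\kappa$ in total variation. □

### C.3 Removing one item

In this subsection, constants depend only on $\lambda$, and we write $\mu=mr$. Let $\Gamma=4^{1/\lambda}$ and assume $\Gamma r\le1/2$.

The denominator of $\varphi(\Gamma r)$ is at least $1/2$, so $\varphi(\Gamma r)\le2\Gamma^\rho r=\Gamma r/2$. Thus $x-r-\varphi(x)$ is negative at $x=r$ and positive at $x=\Gamma r$. We can therefore fix $x\in[r,\Gamma r]$ such that
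$$x=r+y,\qquad\text{where }y=\varphi(x).\tag{7}$$

Put $Q_0=Q_{r,r}$, $Q_1=Q_{x,r}$ and $Q_2=Q_{0,y}$. These are the laws of the counts in an ordinary round, the promotion round and the deletion round.

Let $\zeta\in(0,1)$ and $\beta=1-\zeta$. Let $J$ satisfy $\mathbb P(J=j)=\zeta\beta^j$ for $j\ge0$. We define two laws on infinite sequences of count pairs, with independent entries given $J$.

- Under $\mathbb G$, there are $J$ entries from $Q_0$, then one from $Q_1$, then one from $Q_2$, then zeros.
- Under $\mathbb H$, there are $J$ entries from $Q_0$, then zeros.

**Lemma 10.** If $\mu$ and $\zeta$ are at most a sufficiently small constant, then $\chi^2(\mathbb G\,\|\,\mathbb H)=O(\mu^3+\zeta)$.

*Proof.* Let $\pi_i$ be the probability of the zero pair under $Q_i$, and let $\ell_i=Q_i/Q_0$. For a count pair $\xi$, write $|\xi|$ for the sum of its entries. Put $\omega=\mu+\zeta$.

Consider a sequence $w$ whose last nonzero entry is $w_n$, with $n=0$ if there is none. Summing over $J\ge n$ gives
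$$\mathbb H(w)=\frac{\zeta\beta^n}{1-\beta\pi_0}\prod_{i=1}^nQ_0(w_i).\tag{8}$$
Under $\mathbb G$, the possibilities are $J\ge n$, $J=n-1$ and $J=n-2$. They give the three terms in
$$\frac{\mathbb G(w)}{\mathbb H(w)}=\pi_1\pi_2+(1-\beta\pi_0)\left[\frac{\pi_2\,\ell_1(w_n)}{\beta}\mathbf 1\{n\ge1\}+\frac{\ell_1(w_{n-1})\,\ell_2(w_n)}{\beta^2}\mathbf 1\{n\ge2\}\right].\tag{9}$$

By (7), $x+r+y=2x$, and so
$$\pi_1\pi_2=1-2mx+O(\mu^2),\qquad 1-\beta\pi_0=2\mu+O(\mu^2+\zeta).\tag{10}$$
For small $\mu$, we also have
$$1-\pi_0\ge\mu,\qquad 1-\beta\pi_0\ge\omega/2,\qquad \ell_i(\xi)\le\Gamma^{|\xi|}/\pi_0\le2\Gamma^{|\xi|}.$$
Let $Y=|w_{n-1}|+|w_n|$, treating entries with nonpositive index as zero. Then (9) gives the general bound
$$\big|\mathbb G(w)/\mathbb H(w)-1\big|=O(\omega\,\Gamma^{Y}).\tag{11}$$

We split $\chi^2=\mathbb E_{\mathbb H}(\mathbb G/\mathbb H-1)^2$ into three cases.

*Case 1: $n\ge2$ and $Y=1$.* Here $w_{n-1}=0$, and $w_n$ is a single filtered or natural count.

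- If $w_n=(1,0)$, then $\ell_1(w_n)=(x/r)(1+O(\mu))$ and $\ell_2(w_n)=0$. The bracket in (9) is $(x/r)(1+O(\omega))$.
- If $w_n=(0,1)$, then $\ell_1(w_n)$ and $\ell_1(0)$ are $1+O(\mu)$, and $\ell_2(w_n)=(y/r)(1+O(\mu))$. The bracket is $(1+y/r)(1+O(\omega))$.

By (7), $1+y/r=x/r$. In both cases, (10) gives
$$\frac{\mathbb G(w)}{\mathbb H(w)}=1-2mx+2\mu\,\frac xr+O(\mu^2+\zeta)=1+O(\mu^2+\zeta).$$
This case contributes $O(\mu^4+\zeta^2)$.

*Case 2: $n\ge2$ and $Y\ge2$.* By (8), under $\mathbb H$ and given $n$, the entries $w_{n-1}$ and $w_n$ are independent, with laws $Q_0$ and $Q_0(\cdot\mid\xi\ne0)$. Hence
$$\mathbb H(Y=i\mid n)\le\frac{\mathbb P({\rm Bin}(4m,r)=i)}{1-\pi_0}\le\frac{(4\mu)^i}{\mu\, i!}.$$
By (11), this case contributes
$$O\Big(\frac{\omega^2}{\mu}\sum_{i\ge2}\frac{(4\mu\Gamma^2)^i}{i!}\Big)=O(\omega^2\mu)=O(\mu^3+\zeta).$$

*Case 3: $n\le1$.* By (8), this event has $\mathbb H$-probability $O(\zeta/\omega)$. If $n=0$, then $Y=0$. If $n=1$, the bound on $\mathbb H(Y=i\mid n)$ from Case 2 still holds for $i\ge1$. So $\Gamma^{2Y}$ has conditional mean $O(1)$, and by (11) this case contributes $O(\omega\zeta)$. □

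### C.4 Theorem 3

*Proof.* Set $\zeta=c\delta^2/k$ and $L=\lceil\zeta^{-1}\log(4k/\delta)\rceil$. For $c\le1$, the hypothesis $1\le m\le c(\delta\kappa)^{2/3}$ implies $\kappa\ge1$ and $mr_i\le c$. So Lemma 10 applies to every item when $c$ is small.

Devote one epoch of $L+2$ rounds to each $z_i$, using independent copies of $J$. In that epoch, the platform shows $P^r$ for $\min(J,L)$ rounds, then $P^x$ for one round, and then $P^0$. At the start of the next epoch, the natural distribution is $R(\cdot\mid B_{i+1})$, as required. After the last epoch, the platform shows $R(\cdot\mid A)$ forever. This strategy is blind and confines the user by round $k(L+2)$.

For comparison, take the random honest sequence that uses $P^r$ for $\min(J,L)$ rounds of each epoch and $P^0$ for the rest, and uses $R(\cdot\mid A)$ afterwards. It is a mixture of deterministic honest sequences. A level-$\epsilon$ audit therefore flags it with probability at most $\epsilon$.

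Under both laws, the epochs are independent, and the full data are generated from the counts by the same kernel. Replace $\min(J,L)$ by $J$ in both count laws, keeping the first $L+2$ entries of each epoch. This changes their distance by at most $2ke^{-\zeta L}\le\delta/2$.

By Lemma 10, data processing and (6), the resulting laws have KL divergence
$$O\Big(m^3\sum_ir_i^3+k\zeta\Big)=O\big((c^3+c)\,\delta^2\big).$$
For small $c$, Pinsker's inequality bounds their distance by $\delta/2$. The two laws of the entire infinite data stream are thus within $\delta$ in total variation, so the strategy is $\delta$-covert. □

### C.5 Theorem 4

*Proof.* Let $L=\lceil ke^{3m/\kappa}/\delta^2\rceil$. An epoch now consists of $L$ blocks of two rounds each.

To remove $z=z_i$, the platform picks a uniformly random block and shows $P^r$ until that block. In the block's first round, it shows $P^0$. It then inspects that round's natural draws.

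- If $z$ is absent, the epoch *succeeds*. The platform keeps showing $P^0$ and turns to the next item in the next epoch.
- If $z$ is present, the epoch *fails*. The platform returns to $P^r$ and tries the same item in the next epoch. The natural distribution is $P^0$ in the block's second round and $P^r$ afterwards.

The success probability is $p=(1-r)^m\ge(1+1/\kappa)^{-m}\ge e^{-m/\kappa}$. The expected total duration is therefore at most
$$2L\cdot ke^{m/\kappa}\le4k^2\delta^{-2}e^{4m/\kappa}.$$

Let $\Xi$ record which epochs succeed, together with the chosen block in each successful epoch. Given $\Xi$, the epochs are independent, and the chosen block in each failed epoch is still uniform. Compare the conditional law of the data with the honest sequence that uses $P^r$ throughout each failed epoch and switches to $P^0$ at the chosen block of each successful epoch.

On a successful epoch, the two laws are identical. This is because draws from $P^r$ conditioned to avoid $z$ are draws from $P^0$.

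On a failed epoch, let $E_j$ be the event that, in block $j$, the item $z$ is absent from the first round's filtered draws, present in the first round's natural draws, and absent from the second round's natural draws. Under the honest law, these events are independent, each with probability $\alpha=p^2(1-p)$. The platform's law is the honest law conditioned on $E_j$, for a uniformly random $j$. Its likelihood ratio is
$$\frac1{L\alpha}\sum_{j=1}^L\mathbf 1\{E_j\},$$
which has variance at most $1/(L\alpha)$ under the honest law. This bounds the KL divergence of the epoch.

Each item has $(1-p)/p$ failed epochs on average. The KL divergence of the whole stream, averaged over $\Xi$, is therefore at most
$$\sum_{i=1}^d\frac1{L\,(1-r_i)^{3m}}\le\frac{ke^{3m/\kappa}}{L}\le\delta^2 .$$
For every $\Xi$, the comparison sequence is honest and deterministic. By Pinsker's and Jensen's inequalities, a level-$\epsilon$ audit flags with probability at most $\epsilon+\delta$. □

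### C.6 Corollary 5

*Proof.* Remove items in increasing order of $R$-mass until the removed mass first exceeds $\eta$. Let $A$ be the set that remains. Each removed item has mass at most $1/K_\eta\le1/4$. Hence $R(A)\ge1/4$, and $A$ is $(K_\eta/4)$-dominant. Moreover, $d_{\rm TV}(R(\cdot\mid A),R)>\eta$. Take $\delta=1/8$, with $c$ small and $C$ large.

If $m<cK_\eta^{2/3}$, the strategy of Theorem 3 confines the user to $A$ by round $T$. It is never flagged with probability at least $5/8>\epsilon$.

If $m<(K_\eta/48)\log T$, the strategy of Theorem 4 has expected duration at most $256k^2T^{1/3}\le T/8$. By Markov's inequality, it finishes by round $T$ with probability at least $7/8$. It therefore finishes by round $T$ and is never flagged with probability at least $1/2>\epsilon$. □

## D Proofs for Section 5

### D.1 Corollary 6

*Proof.* For (a), the set of the $j$ most profitable items is $j$-dominant. For large $C$, we have $m\le c(\delta j)^{2/3}$, so Theorem 3 applies.

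For (b), apply Theorem 4 with $\kappa=1$.

For (c), Theorem 1 shows that, with probability at least $1-\epsilon$, every round $t\le T$ before the first flag satisfies $t<\tau_\eta$. In such a round, $d_{\rm TV}(F_t,R)<\eta$, which bounds the gain in any $[0,1]$-valued reward. □
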